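# Optimal Atoms on Arbitrary Patterns: A Wishart Comparison Theorem and the Rate of Greedy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy matrix completion with optimal atoms repeatedly subtracts the rank-one matrix that best fits the residual on the observed entries. We determine how much such fits can gain on an arbitrary observation pattern. Our main result holds for every pattern, every choice of weights, and every linear measurement map. The energy that the best rank-$k$ fit removes from complex white Gaussian noise is stochastically dominated by its value for a fully observed, unweighted matrix, namely the sum of the $k$ largest Wishart eigenvalues. For real noise the bound holds with a factor 2. We then give a linear-time start for alternating minimization. On a pattern of degeneracy $D$, it makes each atom reduce the squared training error by a factor $1-1/(64D)$, for all real data and without weight refinement. On every pattern, the resulting number of atoms needed to halve this error is optimal for worst-case data, up to an absolute constant. All results concern the error on the observed measurements.

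## 1 Introduction

Fitting a low rank matrix to incomplete or weighted data is a basic step in collaborative filtering and principal component analysis. For complete, unweighted data, the singular value decomposition solves the problem and the Wishart law says how much noise the solution absorbs. Both tools are lost when entries are missing. The objective has spurious local minima [Srebro and Jaakkola, 2003], its infimum need not be attained, and even the rank-one case is NP-hard [Gillis and Glineur, 2011]. The strongest recovery theorems avoid these difficulties by assuming uniform sampling and incoherence [Cai *et al.*, 2026; Yan *et al.*, 2026]. Detection thresholds are likewise studied for random patterns [Bordenave *et al.*, 2020].

Greedy methods apply to any pattern. They add one rank-one *atom* at a time and may then refine the weights of the atoms. GECO [Shalev-Shwartz *et al.*, 2011] and R1MP and ER1MP [Wang *et al.*, 2014] take the top singular pair of the zero-filled residual, a rule called T1SVD. Shen *et al.* [2015] proposed the *optimal atom* (OA), which minimizes the residual on the observed entries, and sought it by alternating minimization. Their algorithm OAMC outperformed T1SVD in experiments, gained little from refinement, and worked from random starts. Their convergence proof, however, compares OA with T1SVD. It therefore gives the same contraction, $1-\Theta(1/\min(m,n))$, for an $m\times n$ matrix. Other analyses need restricted strong convexity [Khanna *et al.*, 2017] or a norm bound on the competing matrix [Bhaskara *et al.*, 2021].

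Deciding whether a greedy rule can be improved requires knowing what *any* rank-$k$ matrix can achieve on the pattern. This includes matrices with enormous unobserved entries. Counting sign patterns handles bounded losses [Srebro *et al.*, 2004]. For squared loss and unrestricted designs, the closest results we know use covering numbers and lose logarithmic factors [Law *et al.*, 2021; Zhang and Kileel, 2023].

In this paper we identify the extremal design for complex noise, and use it to find the worst-case rate of OA on every pattern. Our contributions are the following.

- **Complete data overfit the most.** For complex Gaussian noise and any linear measurements, the gain of the best rank-$k$ fit is stochastically at most the sum of the top $k$ complex Wishart eigenvalues. A version in expectation allows an arbitrary signal. Real noise costs a factor 2 (Theorem 1).
- **The bound is widely attained.** For complex noise, fixed $k$ and proportional dimensions, every biregular pattern of growing degree has gain $(1+o(1))k(\sqrt m+\sqrt n)^2$. The pattern need not be random or expanding (Theorem 2).
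- **Degeneracy determines the rate of OA.** With a new start, OAMC halves the squared training error within $45D$ atoms on a pattern of degeneracy $D$. On worst-case data, every method needs rank at least $D/16$, and T1SVD needs at least $\nu/2$ atoms, where $\nu$ is the matching number (Theorem 3). A $d$-regular $n\times n$ pattern has $D=d$ and $\nu=n$.
- **Consequences under real Gaussian noise.** On pure noise, three refined variants of OAMC with random starts gain, in expectation, a constant fraction of the best rank-$k$ gain (Theorem 4). Rank-constrained least squares has minimax risk on the observed entries, up to an absolute constant, for every pattern (Corollary 2).

The comparison is proved by counting polynomials that vanish to high order on the rank-$k$ matrices. This count does not depend on the metric. Two ingredients are classical: the description of these polynomials [De Concini *et al.*, 1980], and the fact that they are small near their zero set, which underlies the theory of partial Bergman kernels [Berman, 2009; Ross and Singer, 2017]. Gray [2004] gives related formulas and bounds for tubes around complex submanifolds. To our knowledge the comparison itself is new.

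## 2 Preliminaries

Let $1\le k\le m\le n$, let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal A:\mathbb F^{m\times n}\to\mathbb F^q$ be linear. Norms are Euclidean or Frobenius, and inner products are linear in the first argument. *Weights* $W_{ij}\ge0$ correspond to $\mathcal AX=(\sqrt{W_{ij}}X_{ij})$. A *pattern* $\Omega$ corresponds to the restriction $\mathcal P_\Omega$ to the entries in $\Omega$.

The *gain* of rank $k$ on data $y$ is
$$\Gamma_k(\mathcal A,y)=\|y\|^2-\inf_{\operatorname{rank}X\le k}\|y-\mathcal AX\|^2=\sup_{\operatorname{rank}X\le k}\frac{|\langle \mathcal AX,y\rangle|^2}{\|\mathcal AX\|^2},\tag{1}$$
where $0/0=0$. Thus $\Gamma_1$ is the gain of the optimal atom.

A *standard Gaussian* $g$ has independent centered entries with $\mathbb E|g_i|^2=1$, circularly symmetric if $\mathbb F=\mathbb C$. For a signal $s\in\mathbb F^q$, define the *overfit*
$$O_k(\mathcal A,s)=\mathbb E\sup_{\operatorname{rank}X\le k}\Big(2\operatorname{Re}\langle \mathcal AX-s,g\rangle-\|\mathcal AX-s\|^2\Big).\tag{2}$$
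The expression in parentheses equals $\|g\|^2-\|s+g-\mathcal AX\|^2$. So $O_k$ measures how far the training error can fall below the noise energy, and $O_k(\mathcal A,0)=\mathbb E\Gamma_k(\mathcal A,g)$.

We write $\Lambda_k=\Lambda_k(m,n)$ for the sum of the $k$ largest eigenvalues of $GG^*$, where $G$ is an $m\times n$ standard **complex** Gaussian matrix.

We view $\Omega$ as a bipartite graph on the rows and columns, with no isolated vertices. Adjacency is written $a\sim b$, and $d_a$ is the degree of $a$. Three parameters will be used.

- The *degeneracy* $D$ is the largest minimum degree of a subgraph. It is computable in linear time, and every vertex set $S$ spans at most $D|S|$ edges.
- The *matching number* $\nu$ is the largest number of observed entries in distinct rows and columns.
- The truncated degree sum is $\Phi_k=\sum_a\min(k,d_a)$, taken over all rows and columns.

A polynomial *vanishes to order $h$* at $x$ if all its derivatives of order less than $h$ vanish at $x$. Running times count arithmetic operations.

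## 3 Methodology

In this section the data matrix $M$ is real. After $t$ atoms, the fit is $X^{(t)}$ and the residual is $R^{(t)}=\mathcal P_\Omega(M-X^{(t)})$, with $X^{(0)}=0$.

### 3.1 A Scaled Start for the Optimal Atom

Given a residual $R$ and a vector $u$, a *half-step* of alternating minimization chooses the best $v$ for the atom $uv^\top$. It lowers $\|R\|^2$ by
$$\sum_j\frac{\big(\sum_{i\sim j}R_{ij}u_i\big)^2}{\sum_{i\sim j}u_i^2}.\tag{3}$$
For random signs $u$, the mean of (3) is $\sum_{(i,j)\in\Omega}R_{ij}^2/d_j$. This is small if the residual lies in columns of high degree. We remove the dependence on the degrees by giving each vertex a scale $c_a$. Define
$$\operatorname{load}(a)=\sum_{b\sim a}\min(1,c_b/c_a).$$

**Algorithm 1: SCALE** (run once)

1. Set $c_a=1$ for every vertex $a$.
2. While some vertex $a$ has $\operatorname{load}(a)>8D$, double $c_a$.

Let $\Omega_+=\{(i,j)\in\Omega:c_j\le c_i\}$. For $x\in[0,1]^m$, put
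$$F(x)=\sum_{(i,j)\in\Omega_+}R_{ij}^2\,x_i\Big(1-\sum_{i'\sim j,\ i'\ne i}x_{i'}\min(1,c_{i'}/c_j)\Big).\tag{4}$$
This function is affine in each coordinate.

**Algorithm 2: one iteration of OAMC with the scaled start**

1. If $\Omega_+$ carries less than half of $\|R\|^2$, exchange the roles of rows and columns.
2. Set every $x_i=1/(16D)$. Round the coordinates to $0$ or $1$ in turn, never decreasing $F$.
3. Set $u_i=\epsilon_ix_i\sqrt{c_i}$. Fix the signs $\epsilon_i$ in turn, never decreasing the mean of (3) over the signs not yet fixed.
4. Starting from $u$, perform one or more alternating half-steps. Add the resulting atom to the fit.

### 3.2 Variants with Weight Refinement

Three variants from [Shen *et al.*, 2015] refit the data by least squares after each new atom $u_tv_t^\top$. OA-ER1MP uses the span of the previous fit and the new atom. OA-R1MP uses the span of all atoms. OA-GECO uses the span of all products $u_av_b^\top$ with $a,b\le t$.

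Each span contains the unrefined update, so refinement cannot increase the residual of that iteration. Each refined fit is also an orthogonal projection of the data, which gives
$$\|R^{(0)}\|^2-\|R^{(t)}\|^2=\|R^{(0)}-R^{(t)}\|^2.\tag{5}$$

## 4 Analysis

We first prove the comparison theorem and show when it is attained. We then analyze the greedy algorithms.

Let $\delta_0(Z)=\sum_{i>k}\sigma_i(Z)^2$ be the squared distance from $Z$ to the matrices of rank at most $k$. The first lemma relates its distribution to a dimension count.

**Lemma 1.** *Let $k<m$, $t>0$ and $h=\lceil tN\rceil$. Consider either of two cases:*

- *$\mathcal H$ is the space of homogeneous polynomials of degree $N$ on $\mathbb C^{m\times n}$, and $Z$ is uniform on the unit sphere;*
- *$\mathcal H$ is the space of polynomials of degree at most $N$, and $Z$ is uniform in the unit ball.*

*Let $\mathcal V\subset\mathcal H$ consist of the polynomials that vanish to order $h$ at every matrix of rank at most $k$. Then*
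$$\liminf_{N\to\infty}\frac{\dim\mathcal V}{\dim\mathcal H}\ge\mathbb P\{\delta_0(Z)>t\}.$$

*Proof.* We use the Cauchy decomposition [De Concini *et al.*, 1980; Fulton and Harris, 1991]. Under $GL_m\times GL_n$, the space $\mathcal H$ is a direct sum of irreducible subspaces $\mathcal H_\lambda$. They are indexed by partitions $\lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}=0$, of size $N$ in the first case and at most $N$ in the second. The subspace $\mathcal H_\lambda$ contains
$$f_\lambda=\prod_{i=1}^m{\det}_i^{\,\lambda_i-\lambda_{i+1}},$$
where $\det_i$ is the leading $i\times i$ minor. With $\ell_i=\lambda_i+m-i$, Weyl's formula gives
$$\dim\mathcal H_\lambda=C_{m,n}\prod_{i<j}(\ell_i-\ell_j)^2\prod_{i=1}^m\prod_{a=1}^{n-m}(\ell_i+a).\tag{6}$$

Let $\operatorname{rank}X\le k<i$, and expand $\det_i(X+H)$ multilinearly in the columns. Every term with more than $k$ columns from $X$ is zero. Hence $\det_i$ vanishes to order $i-k$ at $X$, and $f_\lambda$ vanishes to order
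$$\sum_{i>k}(i-k)(\lambda_i-\lambda_{i+1})=\sum_{i>k}\lambda_i.$$
Since $\mathcal V$ is invariant under $GL_m\times GL_n$, it contains $\mathcal H_\lambda$ whenever $\sum_{i>k}\lambda_i>tN$.

Now draw $\lambda$ with probability proportional to (6). By convergence of Riemann sums, $\lambda/N$ converges in law to the density proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_ix_i^{n-m},\qquad x_1\ge\dots\ge x_m\ge0,$$
on $\sum x_i=1$ or $\sum x_i\le1$, respectively. This is the law of the squared singular values of $Z$ [James, 1964]. The set $\{\sum_{i>k}x_i>t\}$ is open, so the claim follows. □

The next lemma bounds a polynomial near a point where it vanishes to high order. On $\mathbb C^q$, let $\|f\|_S$ be the $L^2$ norm for the uniform probability measure on the unit sphere. Let $\|f\|_N$ be the $L^2$ norm for the measure $(N/\pi)^qe^{-N\|z\|^2}dz$. Bin and Poi denote binomial and Poisson variables.

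**Lemma 2.** *Let $f$ be a polynomial on $\mathbb C^q$ that vanishes to order $h$ at $x$.*

*(a) If $f$ is homogeneous of degree $N$ and $\|x\|=\|z\|=1$, then*
$$|f(z)|^2\le\|f\|_S^2\binom{N+q-1}{N}\,\mathbb P\{\operatorname{Bin}(N,1-|\langle z,x\rangle|^2)\ge h\}.$$

*(b) If $\deg f\le N$, then for all $z$,*
$$|f(z)|^2e^{-N\|z\|^2}\le\|f\|_N^2\min\Big(\mathbb P\{\operatorname{Poi}(N\|z\|^2)\le N\},\ \mathbb P\{\operatorname{Poi}(N\|z-x\|^2)\ge h\}\Big).$$

*Proof.* (a) Choose unitary coordinates with $x=e_1$. Restricting $f$ to $z_1=1$ shows that it contains only monomials $z^\alpha$ with $N-\alpha_1\ge h$. The monomials are orthogonal, and
$$\|z^\alpha\|_S^{-2}=\binom{N+q-1}{N}\frac{N!}{\alpha!}.$$
Cauchy–Schwarz and the multinomial theorem give the bound.

(b) The monomials are again orthogonal, with $\|z^\alpha\|_N^2=\alpha!/N^{|\alpha|}$. Suppose an entire function $f$ of finite norm has Taylor terms only in a set $J$ of degrees. Cauchy–Schwarz gives
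$$|f(z)|^2\le\|f\|_N^2\sum_{j\in J}\frac{(N\|z\|^2)^j}{j!}.$$
Taking $J=\{0,\dots,N\}$ proves the first bound.

For the second, take $J=\{h,h+1,\dots\}$ and apply the inequality to
$$\tilde f(w)=f(w+x)\,e^{-N\langle w,x\rangle-N\|x\|^2/2}.$$
This function vanishes to order $h$ at $0$. It satisfies $|\tilde f(w)|^2e^{-N\|w\|^2}=|f(w+x)|^2e^{-N\|w+x\|^2}$, so it has the same norm as $f$. □

**Theorem 1 (Wishart comparison).** *Let $\mathcal A:\mathbb C^{m\times n}\to\mathbb C^q$ be any linear map, and let $g$ be standard complex Gaussian. Then:*

*(a) $\mathbb P\{\Gamma_k(\mathcal A,g)>t\}\le\mathbb P\{\Lambda_k>t\}$ for every $t$.*

*(b) $O_k(\mathcal A,s)\le\mathbb E\Lambda_k$ for every $s$.*

*For real maps, matrices, signals and noise, both statements hold with $2\Lambda_k$ in place of $\Lambda_k$. Moreover, $\mathbb E\Lambda_k\le k(\sqrt m+\sqrt n)^2$.*

*Proof.* **Reduction to invertible maps.** Discard the orthogonal complement of the range of $\mathcal A$. This leaves (1) unchanged and can only increase (2). Appending zero coordinates to $\mathcal A$ and $s$ changes neither quantity. So we may assume $q=mn$.

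The suprema in (1) and (2) are lower semicontinuous in $\mathcal A$. The one in (2) is bounded below by its integrable value at $X=0$. By Fatou's lemma, it suffices to treat invertible $\mathcal A$. The case $k=m$ is then immediate, so assume $k<m$.

Let $\mathcal X=\{\mathcal AX:\operatorname{rank}X\le k\}$, a closed complex cone. Let $\delta(z)$ be the squared distance from $z$ to $\mathcal X$. An invertible affine substitution preserves degrees and orders of vanishing, and a linear one also preserves homogeneity. The dimension count of Lemma 1 therefore applies to $\mathcal X$ in the homogeneous case, and to every translate of $\mathcal X$ in the other case.

We also use a standard identity. If $f_1,\dots,f_r$ is an orthonormal basis of a space $\mathcal V$ of polynomials, then
$$K(z):=\sum_i|f_i(z)|^2=\max_{f\in\mathcal V,\ \|f\|\le1}|f(z)|^2,\qquad\int K=\dim\mathcal V.\tag{7}$$

**Part (a).** For a unit vector $z$, choose a unit vector $x\in\mathcal X$ that maximizes $|\langle z,x\rangle|$. Then $\delta(z)=1-|\langle z,x\rangle|^2$. Every $f\in\mathcal V$ vanishes to order $h=\lceil tN\rceil$ at this $x$. With $z$ uniform on the sphere, Lemma 2(a) and (7) give
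$$\frac{\dim\mathcal V}{\dim\mathcal H}\le\mathbb E_z\,\mathbb P\{\operatorname{Bin}(N,\delta(z))\ge tN\}.$$
Let $N\to\infty$. Lemma 1 and the law of large numbers yield
$$\mathbb P\{\delta_0(Z)>t\}\le\mathbb P\{\delta(z)\ge t\}\qquad(t>0).$$
Thus $\delta(z)$ stochastically dominates $\delta_0(Z)$.

Finally, $\Gamma_k=\|g\|^2(1-\delta(g/\|g\|))$, and the length and direction of $g$ are independent. The same formula with $\delta_0$ gives $\Lambda_k$. This proves (a).

**Part (b).** Apply Lemma 2(b) and (7) to the translate $\mathcal X-s$, taking for $x$ its nearest point to $z$:
$$\dim\mathcal V\le\Big(\frac N\pi\Big)^q\int\min\Big(\mathbb P\{\operatorname{Poi}(N\|z\|^2)\le N\},\ \mathbb P\{\operatorname{Poi}(N\delta(z+s))\ge tN\}\Big)dz.$$
The integrand tends to zero unless $\|z\|\le1$ and $\delta(z+s)\ge t$. For $\|z\|\ge1$, Chernoff's inequality bounds it by $\|z\|^2e^{1-\|z\|^2}$, which is integrable. Also $\dim\mathcal H\sim N^q/q!$, and the unit ball has volume $\pi^q/q!$.

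By Lemma 1, for $z$ uniform in the ball and for every $s$, the variable $\delta(z+s)$ stochastically dominates $\delta_0(z)$.

The Gaussian density is radially decreasing, so $g$ has the law of $\rho z$ for an independent radius $\rho>0$. Since $\delta(s+\rho z)=\rho^2\delta(s/\rho+z)$, conditioning on $\rho$ gives
$$\mathbb E\delta(s+g)\ge\mathbb E\delta_0(g)=q-\mathbb E\Lambda_k.$$
This is (b).

**Real case.** Complexify $\mathcal A$ and set $g_{\mathbb C}=(g+ig')/\sqrt2$, where $g'$ is an independent copy of $g$. For real $w$,
$$\langle w,g\rangle^2\le2|\langle w,g_{\mathbb C}\rangle|^2,$$
$$2\langle w,g\rangle-\|w\|^2=2\Big(2\operatorname{Re}\langle w/\sqrt2,g_{\mathbb C}\rangle-\|w/\sqrt2\|^2\Big).$$
Both real statements now follow from the complex ones.

**The mean.** Apply (a) with $k=1$ to the pattern made of $b$ diagonal blocks of size $m\times n$. A rank-one matrix can take arbitrary rank-one values on each block. Hence
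$$b\,\mathbb E\Lambda_1(m,n)\le\mathbb E\Lambda_1(bm,bn).$$
As $b\to\infty$, $\Lambda_1(bm,bn)/b$ tends to $(\sqrt m+\sqrt n)^2$ in probability [Johansson, 2000], and in mean by Gaussian concentration. Since $\Lambda_k\le k\Lambda_1$, the bound follows. □

Part (a) is an equality when $\mathcal A$ is the identity. It also shows that, for complex noise of known variance, the classical largest-eigenvalue test remains valid at every finite size when the optimal atom's gain replaces the top eigenvalue. This holds for any pattern and any weights.

**Corollary 1.** *For real noise, every pattern $\Omega$ and every signal $s$, we have $O_k(\mathcal P_\Omega,s)\le4\Phi_k$.*

*Proof.* The expression in (2) is a sum over the entries, and entry $e$ contributes at most $g_e^2$. The entries that meet a vertex of degree at most $k$ therefore contribute at most $\sum_{d_a\le k}d_a$ in expectation. All other entries lie in the $m'\times n'$ submatrix of vertices of larger degree. By Theorem 1, they contribute at most $2k(\sqrt{m'}+\sqrt{n'})^2\le4k(m'+n')$. □

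We next show that many sparse designs attain the complex bound. Replacing $W_{ij}$ by $a_iW_{ij}b_j$, with $a_i,b_j>0$, does not change the set $\mathcal X$ or the gain. The next theorem therefore covers all weights that can be rescaled to meet its hypothesis. In particular, it covers every biregular pattern with row degree $d\to\infty$, by taking $W=\mathbf 1_\Omega/d$.

**Theorem 2.** *Fix $k$ and let $m/n\to\gamma\in(0,1]$. Suppose that $W$ has row sums $1$ and column sums $m/n$, and that $\varepsilon=\max W_{ij}\to0$. For real or complex standard Gaussian data,*
$$\mathbb E\Gamma_k\ge(1-o(1))\,k(\sqrt m+\sqrt n)^2.$$
*In the complex case, $\Gamma_k/\big(k(\sqrt m+\sqrt n)^2\big)\to1$ in probability.*

*Proof.* Let $T_{ij}=\sqrt{W_{ij}}g_{ij}$. Let $\mu_\ell$ be the $\ell$th moment of the Marchenko–Pastur law with mean $1$ and upper edge $(1+\sqrt\gamma)^2$. For fixed $\ell\ge1$ we claim that, uniformly in $i$ and $j$,
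$$((TT^*)^\ell)_{ii}\to\mu_\ell,\qquad((T^*T)^\ell)_{jj}\to\gamma\mu_\ell\qquad\text{in }L^2.\tag{8}$$

This is the usual moment calculation for a variance profile (compare [Anderson and Zeitouni, 2006]). Expand the first two moments of a diagonal entry in rooted walks. Each nonzero term defines a connected rooted graph in which every edge is used an even number of times.

If this graph has a cycle, or an edge used at least four times, summing along a spanning tree bounds its contribution by $O(\varepsilon)$. If it is a tree with every edge used twice, its contribution is a product of row and column sums, up to $O(\varepsilon)$ for coinciding labels. Thus both moments agree, up to $O(\varepsilon)$, with those for $W_{ij}=1/n$. In that case (8) is classical.

Take independent standard Gaussian vectors $\xi_1,\dots,\xi_k$, and set
$$u_a=(TT^*)^\ell\xi_a,\qquad v_a=T^*u_a,\qquad X=\sum_{a\le k}u_av_a^*,\qquad Q=(TT^*)^{2\ell}.$$
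Then $\langle\mathcal AX,g\rangle=\sum_a\|v_a\|^2$, which has mean $km(\mu_{2\ell+1}+o(1))$. Conditionally on $T$, Wick's formula gives
$$\mathbb E_\xi|X_{ij}|^2\le k\,Q_{ii}(T^*QT)_{jj}+2k^2|(QT)_{ij}|^2.$$
Multiply by $W_{ij}$ and sum. The last term contributes at most $2k^2\varepsilon\,\mathbb E\|QT\|^2=o(m)$. By (8),
$$\mathbb E\|\mathcal AX\|^2\le km\big(\gamma\mu_{2\ell}\mu_{2\ell+1}+o(1)\big).$$

For every real $\theta$, we have $\Gamma_k\ge2\theta\langle\mathcal AX,g\rangle-\theta^2\|\mathcal AX\|^2$. Taking expectations and optimizing $\theta$ gives
$$\mathbb E\Gamma_k\ge kn\big(\mu_{2\ell+1}/\mu_{2\ell}-o(1)\big).$$
The ratio tends to $(1+\sqrt\gamma)^2$ as $\ell\to\infty$, which proves the first claim.

In the complex case, Theorem 1 gives the matching upper bound on the mean. By (1), $\sqrt{\Gamma_k}$ is 1-Lipschitz in $g$, so its variance is at most $1$. The second claim follows. □

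On these complex instances, a bounded number of power iterations on the rescaled data therefore comes within any fixed relative error of the optimal expected gain.

We now turn to the greedy algorithms. All data are real for the rest of this section.

**Lemma 3.** *Algorithm 1 stops in time $O(|\Omega|\log(m+n))$, with $\sum_ac_a\le2(m+n)$. Steps 1–3 of Algorithm 2 take time $O(|\Omega|)$, and its first half-step gains at least $\|R\|^2/(64D)$.*

*Proof.* Doubling $c_a$ at most halves the load of $a$ and does not decrease any other load. So, at all times, every vertex with $c_a>1$ has load above $4D$.

Write $\Sigma=\sum_ac_a$. The set $\{a:c_a>t\}$ spans at most $D$ times as many edges as it has vertices. Integrating over $t$ gives $\sum_{(i,j)\in\Omega}\min(c_i,c_j)\le D\Sigma$, a form of an inequality of Chiba and Nishizeki [1985]. Therefore
$$4D(\Sigma-m-n)\le\sum_ac_a\operatorname{load}(a)=2\sum_{(i,j)\in\Omega}\min(c_i,c_j)\le2D\Sigma.$$
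Hence $\Sigma\le2(m+n)$ throughout. Each vertex $a$ is doubled $O(\log(m+n))$ times, and each doubling costs $O(d_a)$.

Now let $x\in\{0,1\}^m$. The mean of (3) over the signs is
$$\sum_{(i,j)\in\Omega}R_{ij}^2\,\frac{x_ic_i}{\sum_{i'\sim j}x_{i'}c_{i'}}.$$
For nonnegative numbers $b_l$, we have $1/(1+\sum b_l)\ge1-\sum\min(1,b_l)$. Since $c_i\ge c_j$ on $\Omega_+$, this mean is at least $F(x)$.

All loads are at most $8D$. So at the initial point $x_i=1/(16D)$,
$$F(x)\ge\frac1{16D}\cdot\frac12\sum_{\Omega_+}R_{ij}^2\ge\frac{\|R\|^2}{64D}.$$
Rounding $x$ and fixing the signs preserve this bound. If running sums are stored for each column, the decisions for row $i$ cost $O(d_i)$. □

**Theorem 3.** *Let $\Omega$ be any pattern, with degeneracy $D$ and matching number $\nu$.*

*(a) With the scaled start, OAMC and the three variants of Section 3.2 satisfy, for all data and all $t$,*
$$\|R^{(t)}\|^2\le\Big(1-\frac1{64D}\Big)^t\|\mathcal P_\Omega M\|^2.$$

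*(b) For each $k$ there are nonzero data such that every $X$ of rank at most $k$ satisfies*
$$\|\mathcal P_\Omega(M-X)\|^2\ge\Big(1-\frac{8k}D\Big)\|\mathcal P_\Omega M\|^2.$$

*(c) There are data on which T1SVD needs at least $\nu/2$ atoms to halve the squared training error. This holds without refinement and with any of the three refinements.*

*Proof.* (a) Apply Lemma 3 at each iteration. Further half-steps and refinement cannot increase the residual.

(b) Choose a subgraph $\Omega'$ of minimum degree $D$, with $m'$ rows and $n'$ columns. Then $|\Omega'|\ge D\max(m',n')$. Place standard Gaussian data $g$ on $\Omega'$ and zeros elsewhere. The gain on $\Omega$ is at most the gain on $\Omega'$. By Theorem 1, its mean is at most
$$2k(\sqrt{m'}+\sqrt{n'})^2\le8k\max(m',n')\le\frac{8k}D\,\mathbb E\|g\|^2.$$
So some nonzero $g$ has gain at most $(8k/D)\|g\|^2$.

(c) Place distinct values close to $1$ on a maximum matching, and zeros elsewhere. The top singular pair is a pair of coordinate vectors. By induction, each iteration fits the largest remaining matching entry. No refinement can alter the other remaining entries, since they lie outside the selected rows and columns. After $t$ iterations, the fraction of energy left is arbitrarily close to $1-t/\nu$. □

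Since $64\ln2<45$, unrefined OAMC halves the squared error within $45D$ atoms. By (b), no method can guarantee this with rank below $D/16$. In the worst case, then, refinement saves at most a constant factor for OA, whereas using T1SVD costs a factor of order $\nu/D$.

For pure noise, the scaled start is unnecessary. By a *random start* we mean independent random signs on either the rows or the columns, with the side chosen by a fair coin at each iteration.

**Theorem 4.** *Let the data be standard Gaussian on any pattern. Run OA-ER1MP, OA-R1MP or OA-GECO with random starts and at least one half-step per atom. Then*
$$\frac{\Phi_k}7\le\mathbb E\big(\|R^{(0)}\|^2-\|R^{(k)}\|^2\big)\le\mathbb E\Gamma_k\le4\Phi_k.$$

*Proof.* The output has rank at most $k$, so the upper bounds follow from Corollary 1. For the lower bound, define
$$\theta_{ij}=\tfrac12\min(1,k/d_i)+\tfrac12\min(1,k/d_j),\qquad J(R)=\sum_\Omega\theta_{ij}R_{ij}^2\le\|R\|^2.$$
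By (3), a random start gains at least $J(R)/k$ in expectation.

Let $S_t$ be the quantity in (5). The triangle inequality for $\sqrt J$ gives $J(R^{(0)})\le2J(R^{(t)})+2S_t$. Also $\mathbb EJ(R^{(0)})=\Phi_k/2$. Hence
$$\mathbb ES_{t+1}\ge\Big(1-\frac1k\Big)\mathbb ES_t+\frac{\Phi_k}{4k}.$$
It follows that $\mathbb ES_k\ge(1-e^{-1})\Phi_k/4\ge\Phi_k/7$. □

Finally, Theorem 1(b) turns the training error of any algorithm into a bound on its distance from the noiseless measurements.

**Corollary 2.** *Let $y=s+\sigma g\in\mathbb R^q$, with $s$ arbitrary and $\sigma>0$. For a general linear map $\mathcal A$, let $B=2k(\sqrt m+\sqrt n)^2$. For a pattern, one may take $B=4\Phi_k$. Every estimator $\hat X$ of rank at most $k$ satisfies*
$$\mathbb E\|\mathcal A\hat X-s\|^2\le2\big(\mathbb E\|y-\mathcal A\hat X\|^2-\sigma^2q\big)+4\sigma^2B.\tag{9}$$
*In particular, for every pattern and $s=\mathcal P_\Omega M$,*
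$$\tfrac12\sigma^2\Phi_k\le\inf_{\hat X}\sup_{\operatorname{rank}M\le k}\mathbb E\|\mathcal P_\Omega(\hat X-M)\|^2\le16\sigma^2\Phi_k.$$
*Any rank-$k$ fit within $\eta$ of the least squares infimum has risk at most $16\sigma^2\Phi_k+2\eta$.*

*Proof.* With $w=\mathcal A\hat X-s$,
$$\|w\|^2=2\big(\|y-\mathcal A\hat X\|^2-\sigma^2\|g\|^2\big)+\big(4\sigma\langle w,g\rangle-\|w\|^2\big).$$
The last term has mean at most $4\sigma^2O_k(\mathcal A,s/(2\sigma))\le4\sigma^2B$. This proves (9).

An $\eta$-approximate least squares fit has training error at most $\sigma^2\|g\|^2+\eta$, because $M$ is feasible. This gives the upper bounds.

For the lower bound, fix a generic $m\times k$ matrix $U$. The vectors $\mathcal P_\Omega(UV^\top)$ form a linear space of dimension $\sum_j\min(k,d_j)$. The minimax risk on a linear space is $\sigma^2$ times its dimension. The same argument applies to the rows, and one of the two dimensions is at least $\Phi_k/2$. □

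For an arbitrary design and a rank-$k$ signal, (9) bounds the least squares risk by $8\sigma^2k(\sqrt m+\sqrt n)^2$. Under Gaussian noise, this removes the logarithmic loss in the design-free rate of Law *et al.* [2021].

## 5 Examples

### 5.1 Last Passage Percolation

Theorem 1(a) is also sharp for extremely uneven weights. Let $\sqrt{W_{ij}}=\tau^{ij}$ with $\tau\to\infty$, and fix a path $P$ of right and down steps from $(1,1)$ to $(m,n)$.

Define numbers $\phi_i,\psi_j$ with $\phi_1+\psi_1=1$ as follows. Let $\phi_{i+1}-\phi_i$ be the column in which $P$ leaves row $i$, and let $\psi_{j+1}-\psi_j$ be the row in which $P$ leaves column $j$. Then $\phi_i+\psi_j-ij$ is zero on $P$ and increases along each row as one moves away from $P$.

The cells of $P$ form a spanning tree on the rows and columns. Almost surely we can therefore solve $a_ib_j=g_{ij}$ on $P$. For the rank-one matrix $X_{ij}=a_ib_j\tau^{-\phi_i-\psi_j}$, the image $\mathcal AX$ tends to $g$ on $P$ and to zero elsewhere. Hence
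$$\liminf_{\tau\to\infty}\Gamma_1\ge\max_P\sum_{(i,j)\in P}|g_{ij}|^2.\tag{10}$$

For complex noise, the right side is the last passage time with exponential weights. It has exactly the law of $\Lambda_1$ [Johansson, 2000]. Thus the two sides of Johansson's identity arise from two extremal designs for the same problem.

### 5.2 Real Noise

Take $m=n=2$ and real noise in (10). The right side has mean
$$2+\mathbb E\max(g_{12}^2,g_{21}^2)=3+2/\pi>3.63.$$
For a real Gaussian $2\times2$ matrix, the top singular value has the law of $(\chi+\chi')/\sqrt2$, where $\chi,\chi'$ are independent chi variables with two degrees of freedom. Its mean square is $2+\pi/2<3.58$.

So weights can increase the gain on real noise, and the exact real analogue of Theorem 1(a) is false.

## 6 Conclusion

For complex Gaussian noise, no linear design lets a rank-$k$ fit absorb more than the complete, unweighted design does. For real noise, twice the complex bound holds. Together with the scaled start, this shows that the worst-case number of optimal atoms needed to halve the squared training error is proportional to the degeneracy of the pattern, and that no method improves on this order. We do not know the best constant in the real comparison, or whether the exact real comparison holds for unweighted patterns. Guarantees for unobserved entries require further assumptions and are not addressed here.
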